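# Strong convergence theorems for nonmonotone equilibrium problems and fixed point problems without demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun and Zhou proved strong convergence of a viscosity iteration for a monotone equilibrium problem and a demiclosed quasi-nonexpansive mapping in Hilbert space. We add to each step one projection onto a stored half-space. The number of stored half-spaces tends to infinity, but as slowly as one wishes. With the usual weights, the new sequence converges strongly provided that its regularized equilibrium steps can be solved and that some Minty solution is an attractive point of the mapping. Its limit is a common solution under closedness conditions in the norm topology and a lower bound on the resolvent parameters. No monotonicity, demiclosedness or weak continuity is assumed.

We also prove that the steps can be solved for quasimonotone bifunctions with a Minty solution, under the usual convexity assumptions and upper semicontinuity in norm. This extends the uncorrected iteration to such bifunctions under a weak closedness condition. An example with a Lipschitz pseudomonotone operator shows that this last condition cannot be dropped.

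## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for $\phi:C\times C\to\mathbb R$ asks for a point of
$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
For $\phi(x,y)=\langle Ax,y-x\rangle$ this is a variational inequality. The classical hypotheses (A1)–(A4), of which (A2) is monotonicity, are listed in Section 2.

A mapping $T:C\to H$ with fixed point set $F(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$. It is *demiclosed* if $v_k\rightharpoonup x$ and $v_k-Tv_k\to0$ imply $Tx=x$. We write $T_\omega=(1-\omega)I+\omega T$ and $F=F(T)\cap EP(\phi)$.

Fix a contraction $f:H\to H$ of modulus $\rho\in[0,1)$, numbers $r_n>0$, and weights with
$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.1}$$
The basic step takes $x_n\in H$ to points $u_n\in C$ and $w_n,y_n\in H$ satisfying
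$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[4pt] w_n=T_\omega u_n,\qquad y_n=\alpha_nf(x_n)+(1-\alpha_n)w_n.\end{cases} \tag{1.2}$$
Setting $x_{n+1}=y_n$ gives the *plain iteration*. It combines Moudafi's viscosity method [14] with the equilibrium resolvent, and in 2007 Takahashi and Takahashi obtained the following result.

**Theorem 1.1** ([16]). *Assume (A1)–(A4) and (1.1). Let $T$ be nonexpansive, $\omega=1$, $F\ne\emptyset$ and $\liminf r_n>0$, and let $\{\alpha_n\}$ and $\{r_n\}$ have bounded variation. Then the plain iteration converges strongly to $z=P_Ff(z)$.*

Building on Maingé [13], Li, Sun and Zhou passed to quasi-nonexpansive mappings in 2013.

**Theorem 1.2** ([12, Theorem 3.1]). *Assume (A1)–(A4) and (1.1). Let $T$ be quasi-nonexpansive and demiclosed, $\omega\in(0,1)$, $F\neq\emptyset$, $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$. Then $x_n$ and $u_n$ in the plain iteration converge strongly to $z=P_Ff(z)$.*

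Aoyama and Kohsaka [1] treat sequences of quasi-nonexpansive mappings. Sulaver [15] shows that $\alpha_n/r_n^2\to0$ suffices, and that the plain iteration can converge to a non-solution when this ratio has a positive limit. These results identify weak cluster points by demiclosedness. Proximal and Halpern methods for pseudomonotone bifunctions [7, 8, 9] obtain the regularized step from undermonotonicity or weak upper semicontinuity, and use weak upper semicontinuity to pass to the limit.

Outer approximation methods need less. The shrinking projection method [17] works without demiclosedness, as Bauschke, Chen and Wang showed [2]. Ye and He [20] and Dinh and Kim [5] solve nonmonotone problems that have a Minty solution, in finite dimension and under weak continuity respectively. These methods add a constraint at every step and project onto the accumulated intersection.

We keep the step (1.2) and correct it by one explicit projection. Choose any integers $1=n_1<n_2<\cdots$, and put $I_j=\{n: n_j<n\le n_{j+1}\}$ and $\gamma_n=(1-\rho^2)\alpha_n$. Start from $x_1\in H$, $h_1=0$, $m_0=1$ and $Q_0=H$. The *corrected iteration* is as follows.

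1. For $n_j\le n<n_{j+1}$, perform (1.2) and set
$$x_{n+1}=P_{Q_i}y_n,\quad\text{where } Q_i \text{ is farthest from } y_n \text{ among } Q_0,\dots,Q_{j-1}. \tag{1.3}$$
2. Update an affine function on $H$ by
$$h_{n+1}=(1-\gamma_n)h_n+(1-\alpha_n)g_n,\qquad g_n(v)=\|x_n-v\|^2-\|w_n-v\|^2-\|x_n-u_n\|^2. \tag{1.4}$$
3. When $x_{n_{j+1}}$ has been computed, take $m_j\in I_j$ maximizing $\|x_m-x_{m_{j-1}}\|$ over $m\in I_j$, and store
$$Q_j=\{v\in H:\ h_{m_j}(v)\ge0\}. \tag{1.5}$$

Only one half-space is stored per block, and the blocks may be arbitrarily long. Apart from these half-spaces, a fixed number of vectors is kept. No projection onto a polyhedron is computed.

Theorem 3.1 proves strong convergence of this iteration. It replaces monotonicity and quasi-nonexpansiveness by an assumption at a single point, and it replaces demiclosedness by closedness in norm. It also allows $\omega=1$ and $\alpha_n=O(r_n^2)$. Theorem 3.2 establishes the existence of $u_n$ for quasimonotone bifunctions under the assumptions described in the abstract. Theorem 3.3 applies this to the plain iteration and contains Theorem 1.2. Example 3.7 shows that the correction cannot be omitted from Theorem 3.1.

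Several ingredients come from earlier work. Using the solution of an outer approximation as a comparison point is the idea behind [17, 2]. Aggregating cuts is familiar from bundle methods [10], and Ye [19] projects onto the farthest of the earlier half-spaces. The new points are the discounting in (1.4), which matches the viscosity recursion, and the selection rule in step 3, which controls a whole block by one stored inequality.

## 2. Preliminaries

Continuity notions refer to the norm topology unless stated otherwise. The classical conditions are:

- **(A1)** $\phi(x,x)=0$ for $x\in C$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;
- **(A3)** $\limsup_{t\downarrow0}\phi(x+t(v-x),y)\le\phi(x,y)$ for $x,y,v\in C$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Under all four, the inequality in (1.2) has a unique solution [3, 4]. We call $\phi$ *pseudomonotone* if $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$, and *quasimonotone* if $\phi(x,y)>0$ implies $\phi(y,x)\le0$. Put
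$$M(\phi)=\{p\in C:\phi(x,p)\le0\ \ \forall x\in C\},\qquad M(T)=\{p\in C:\|Tx-p\|\le\|x-p\|\ \ \forall x\in C\},$$
and $M=M(\phi)\cap M(T)$. Points of $M(\phi)$ are *Minty solutions*, and points of $M(T)$ are *attractive points*. The set $M(T)$ is closed, convex and contained in $F(T)$. It equals $F(T)$ when $T$ is quasi-nonexpansive.

Call $\{v_k\}\subset C$ *approximating* if $\liminf_k\phi(v_k,y)\ge0$ for every $y\in C$. We use three closedness conditions:

- **(C1)** if $v_k\in C$, $v_k\to x$ and $v_k-Tv_k\to0$, then $x\in F(T)$;
- **(C2)** strong limits of approximating sequences belong to $EP(\phi)$;
- **(W)** weak limits of approximating sequences belong to $M(\phi)$.

Condition (C1) holds if $T$ is continuous or demiclosed. Condition (C2) holds if every $\phi(\cdot,y)$ is upper semicontinuous.

The first two lemmas collect standard facts; for the first, compare [18].

**Lemma 2.1.** *Let $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. If real numbers satisfy $E_{n+1}\le(1-\gamma_n)E_n+\gamma_nc$ for $n\ge N$, then $\limsup E_n\le c$.*

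*Proof.* We have $E_{n+1}-c\le(E_N-c)\prod_{k=N}^n(1-\gamma_k)$, and the product tends to zero. ∎

**Lemma 2.2.** *Assume (A1), (A3) and (A4).*

1. *$M(\phi)$ is a closed convex subset of $EP(\phi)$. The two sets coincide if $\phi$ is pseudomonotone or satisfies (W).*
2. *(W) implies (C2).*
3. *(W) holds if $\phi$ is monotone, or if $\phi$ is pseudomonotone and weakly upper semicontinuous in its first variable.*

*Proof.* Closedness and convexity follow from (A4). Let $p\in M(\phi)$, $y\in C$ and $v_t=p+t(y-p)$ with $0<t<1$. Then
$$0=\phi(v_t,v_t)\le t\phi(v_t,y)+(1-t)\phi(v_t,p)\le t\phi(v_t,y),$$
so $\phi(p,y)\ge0$ by (A3). The reverse inclusion follows from pseudomonotonicity, or from (W) applied to constant sequences. This proves 1 and 2.

Let an approximating sequence converge weakly to $x$. If $\phi$ is monotone, weak lower semicontinuity of $\phi(y,\cdot)$ gives
$$\phi(y,x)\le\liminf_k\phi(y,v_k)\le\limsup_k\bigl(-\phi(v_k,y)\bigr)\le0.$$
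In the other case, $x\in EP(\phi)=M(\phi)$. ∎

**Lemma 2.3.** *Suppose that (1.2) holds with $\omega\in(0,1]$, and put*
$$\Delta_n=\|x_n-u_n\|^2+\omega(1-\omega)\|u_n-Tu_n\|^2.$$
*Then, for $p\in M$ and $z\in H$,*
$$\|w_n-p\|^2\le\|x_n-p\|^2-\Delta_n, \tag{2.1}$$
$$\|y_n-z\|^2\le\alpha_n\rho^2\|x_n-z\|^2+(1-\alpha_n)\|w_n-z\|^2+2\alpha_n\langle f(z)-z,y_n-z\rangle. \tag{2.2}$$
*A bounded subsequence of $\{u_n\}$ along which $\|x_n-u_n\|/r_n\to0$ is approximating.*

*Proof.* Taking $y=p$ in (1.2) gives $\langle p-u_n,u_n-x_n\rangle\ge0$. Hence $\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2$. Moreover,
$$\|w_n-p\|^2=(1-\omega)\|u_n-p\|^2+\omega\|Tu_n-p\|^2-\omega(1-\omega)\|u_n-Tu_n\|^2,$$
and (2.1) follows.

For (2.2), use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with
$$a=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(w_n-z),\qquad b=\alpha_n(f(z)-z),$$
and then the convexity of $\|\cdot\|^2$. The last assertion is immediate from (1.2). ∎

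**Lemma 2.4** (Ky Fan [6]). *Let $K\subset H$ be nonempty, compact and convex. Let $\Phi:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first variable and be convex in its second. Then some $u\in K$ satisfies $\Phi(u,y)\ge0$ for all $y\in K$.*

## 3. Main results

**Theorem 3.1.** *Let $\phi:C\times C\to\mathbb R$ and $T:C\to H$ satisfy $M\ne\emptyset$. Let $\omega\in(0,1]$, and assume (1.1). Suppose that the inequality in (1.2) is solvable at each step, and let $u_n$ be any solution. Then, for every choice of the blocks, the corrected iteration has the following properties.*

1. *The sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $z\in C$, and $u_n-Tu_n\to0$. Moreover,*
$$\langle z-f(z),p-z\rangle\ge0\quad\text{for all }p\in M. \tag{3.1}$$
2. *If (C1) and (C2) hold and $\sup_n\alpha_n/r_n^2<\infty$, then $z\in F(T)\cap EP(\phi)$.*
3. *For $p\in M$, $R=\max\{\|x_1-p\|,\|f(p)-p\|/(1-\rho)\}$ and every $n$,*
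$$\sum_{k=1}^n\Delta_k\le R^2\Bigl(1+\sum_{k=1}^n\alpha_k\Bigr). \tag{3.2}$$

*Proof.* Write $d_n=\|x_n-u_n\|$ and $e_n=\|x_{n+1}-y_n\|$. We proceed in five steps.

*Step 1: boundedness.* Let $p\in M$. By (2.1), $g_n(p)\ge0$, and so $h_n(p)\ge0$ for all $n$. Thus every $Q_j$ is a closed half-space, or all of $H$, and contains $M$. In particular (1.3) is well defined.

Put $Q=\bigcap_jQ_j$. This is a closed convex set containing $M$, and the projection inequality gives
$$\|x_{n+1}-v\|^2\le\|y_n-v\|^2-e_n^2\qquad(v\in Q). \tag{3.3}$$
If $\|x_n-p\|\le R$, then $\|f(x_n)-p\|\le R$ and $\|w_n-p\|\le R$. Hence $\|x_{n+1}-p\|\le\|y_n-p\|\le R$. By induction, $x_n$, $u_n$, $w_n$, $y_n$ and $f(x_n)$ are bounded.

Convexity gives $\|y_n-p\|^2\le\alpha_nR^2+\|w_n-p\|^2$. Together with (2.1) and (3.3), this yields
$$\Delta_n+e_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\alpha_nR^2. \tag{3.4}$$
Summation proves (3.2).

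*Step 2: the candidate limit.* Let $z$ be the fixed point of the contraction $P_Qf$. Then
$$\langle f(z)-z,v-z\rangle\le0\qquad(v\in Q), \tag{3.5}$$
which implies (3.1). We claim that, for every $\varepsilon>0$,
$$2\alpha_n\langle f(z)-z,y_n-z\rangle-e_n^2\le\varepsilon\alpha_n\quad\text{for all large }n. \tag{3.6}$$

Suppose that this fails along a subsequence. Along it, $\alpha_n>0$, $e_n^2=O(\alpha_n)\to0$ and $2\langle f(z)-z,y_n-z\rangle>\varepsilon$. Pass to a further subsequence with $y_n\rightharpoonup v$. For each fixed $j$, rule (1.3) gives $\operatorname{dist}(y_n,Q_j)\le e_n$ for all large $n$. Therefore $v\in Q_j$ for every $j$, that is, $v\in Q$. But $2\langle f(z)-z,v-z\rangle\ge\varepsilon$, contrary to (3.5).

*Step 3: convergence at the stored indices.* The point $z$ need not belong to $M$, so (2.1) is not available at $z$. We use instead the identity
$$\|w_n-z\|^2=s_n-g_n(z)-d_n^2,\qquad s_n=\|x_n-z\|^2.$$
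Combining it with (2.2), (3.3) and (3.6), we obtain, for large $n$,
$$s_{n+1}+(1-\alpha_n)\bigl(g_n(z)+d_n^2\bigr)\le(1-\gamma_n)s_n+\varepsilon\alpha_n. \tag{3.7}$$
Define
$$D_1=0,\qquad D_{n+1}=(1-\gamma_n)D_n+(1-\alpha_n)d_n^2,\qquad E_n=s_n+h_n(z)+D_n.$$
By (1.4) and (3.7),
$$E_{n+1}\le(1-\gamma_n)E_n+\gamma_n\frac{\varepsilon}{1-\rho^2}$$
for large $n$. Since $\varepsilon$ is arbitrary, Lemma 2.1 gives $\limsup E_n\le0$.

Now $z\in Q_j$ means that $h_{m_j}(z)\ge0$. All three terms of $E_{m_j}$ are therefore nonnegative, and
$$x_{m_j}\to z,\qquad D_{m_j}\to0. \tag{3.8}$$

*Step 4: convergence of the whole sequence.* For $n\in I_j$, the choice of $m_j$ gives
$$\|x_n-z\|\le\|x_{m_j}-x_{m_{j-1}}\|+\|x_{m_{j-1}}-z\|.$$
The right side tends to zero by (3.8), so $x_n\to z$.

It follows that the right side of (3.4) tends to zero. Hence $d_n\to0$ and $e_n\to0$, which give $u_n\to z\in C$ and $y_n\to z$. Since $y_n-w_n=\alpha_n(f(x_n)-w_n)\to0$, we also have
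$$Tu_n-u_n=(w_n-u_n)/\omega\to0.$$
This proves assertion 1.

*Step 5: identification of the limit.* Under the hypotheses of assertion 2, (C1) gives $z\in F(T)$. Suppose that $\liminf d_n/r_n>0$. Since $\alpha_n/r_n^2$ is bounded, there is $c>0$ with $(1-\alpha_n)d_n^2\ge c\gamma_n$ for large $n$. Lemma 2.1, applied to $-D_n$, gives $\liminf D_n\ge c$, which contradicts (3.8).

Thus $d_n/r_n\to0$ along a subsequence. The corresponding $u_n$ form an approximating sequence by Lemma 2.3, and (C2) gives $z\in EP(\phi)$. ∎

The residual bound (3.2) does not depend on the blocks, so storing half-spaces rarely does not weaken it.

We next show that the steps can be solved without monotonicity. The proof uses the classical Galerkin method. Its key point is that quasimonotonicity, applied to two Galerkin solutions, forces convergence in norm.

**Theorem 3.2.** *Let $\phi$ be quasimonotone and satisfy (A1) and (A4). Suppose that every $\phi(\cdot,y)$ is upper semicontinuous and that $M(\phi)\ne\emptyset$. Then, for each $x\in H$ and $r>0$, there is $u\in C$ such that*
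$$r\phi(u,y)+\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

*Proof.* Fix $p\in M(\phi)$. Direct by inclusion the convex hulls $K$ of the finite subsets of $C$ that contain $p$. Lemma 2.4 provides $u_K\in K$ with
$$r\phi(u_K,y)+\langle y-u_K,u_K-x\rangle\ge0\qquad(y\in K). \tag{3.9}$$
Taking $y=p$ shows that $\|u_K-p\|\le\|x-p\|$. Hence there is a subnet $\{u_i\}$ with $u_i\rightharpoonup u\in C$ and $\|u_i-u\|^2\to\sigma\ge0$.

Each fixed $y\in C$ is eventually admissible in (3.9), and
$$\langle y-u_i,u_i-x\rangle\to\langle y-u,u-x\rangle-\sigma.$$
Consequently,
$$\liminf_i r\phi(u_i,y)\ge\sigma-\langle y-u,u-x\rangle\qquad(y\in C). \tag{3.10}$$

Suppose that $\sigma>0$. By (3.10) with $y=u$, and by weak convergence, some member $v$ of the subnet satisfies
$$\phi(v,u)>0\qquad\text{and}\qquad\langle v-u,u-x\rangle<\sigma.$$
By (A4), $\phi(v,\cdot)$ is weakly lower semicontinuous, so the first inequality gives $\phi(v,u_i)>0$ eventually. The second inequality and (3.10) give $\phi(u_i,v)>0$ eventually. This contradicts quasimonotonicity.

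Thus $\sigma=0$ and $u_i\to u$ in norm. Upper semicontinuity and (3.10) finish the proof. ∎

When weak closedness is available, the correction is unnecessary. In the next theorem the new content is the solvability of the steps. The convergence argument is a known one; compare [13, 15].

**Theorem 3.3.** *Let $\phi$ satisfy (A1), (A3), (A4) and (W). Suppose that $\phi$ is either monotone, or quasimonotone and upper semicontinuous in its first variable. Let $T$ be quasi-nonexpansive and demiclosed, with $F\neq\emptyset$. Assume $\omega\in(0,1)$, (1.1) and $\alpha_n/r_n^2\to0$.*

*Then every step of the plain iteration is solvable. For every choice of solutions, $x_n$ and $u_n$ converge strongly to $z=P_Ff(z)$.*

*Proof.* By Lemma 2.2, $F=M$, and this set is closed and convex. Solvability follows from [3, 4] or Theorem 3.2. The sequences are bounded as in Step 1 above.

With $s_n=\|x_n-z\|^2$, Lemma 2.3 gives $s_{n+1}\le(1-\gamma_n)s_n+\beta_n$, where
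$$\beta_n=2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle-(1-\alpha_n)\Delta_n.$$
Suppose that $\beta_n>\varepsilon\alpha_n$ along a subsequence, for some $\varepsilon>0$. Along it, $\Delta_n=O(\alpha_n)$ and $2\langle f(z)-z,x_{n+1}-z\rangle>\varepsilon$. Hence
$$u_n-Tu_n\to0,\qquad x_{n+1}-u_n\to0,\qquad \|x_n-u_n\|/r_n\to0.$$
By demiclosedness, Lemma 2.3 and (W), a weak cluster point $v$ of these $u_n$ lies in $F$. It satisfies $2\langle f(z)-z,v-z\rangle\ge\varepsilon$, which contradicts $z=P_Ff(z)$.

Lemma 2.1 now gives $s_n\to0$. Finally, $\|u_n-z\|\le\|x_n-z\|$. ∎

By Lemma 2.2, Theorem 3.3 contains Theorem 1.2. We record three further consequences.

**Corollary 3.4.** *Let $\phi$ satisfy (A1) and (A4). Suppose either that (A2) and (A3) hold, or that $\phi$ is pseudomonotone and upper semicontinuous in its first variable. Let $T$ be quasi-nonexpansive and satisfy (C1), with $F\ne\emptyset$. Assume $\omega\in(0,1]$, (1.1) and $\sup\alpha_n/r_n^2<\infty$.*

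*Then every step of the corrected iteration is solvable, and $x_n$ and $u_n$ converge strongly to $z=P_Ff(z)$.*

*Proof.* In both cases $F=M$ and (C2) holds. The steps are solvable by [3, 4] or Theorem 3.2. Theorem 3.1 gives a limit $z\in F$, and (3.1) says that $z=P_Ff(z)$. ∎

**Corollary 3.5.** *Let $A:C\to H$ be continuous, put $\phi(x,y)=\langle Ax,y-x\rangle$, and assume (1.1) and $\liminf r_n>0$.*

1. *Suppose that $M\ne\emptyset$, $T$ satisfies (C1) and $\omega\in(0,1]$. Suppose also that $\phi$ is quasimonotone, or that $A$ is $L$-Lipschitz and $r_nL<1$ for all $n$. Then the corrected iteration is well defined and converges strongly to a point of $F$.*
2. *Suppose that $\phi$ is quasimonotone and that, for some $c,c'\in C$, the function $|\langle A\,\cdot\,,c-c'\rangle|$ is bounded away from zero on bounded subsets of $C$. Let $T$ be quasi-nonexpansive and demiclosed, with $F\neq\emptyset$ and $\omega\in(0,1)$. Then the plain iteration is well defined and converges strongly to $z=P_Ff(z)$.*

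*Proof.* In assertion 1, $u_n$ exists by Theorem 3.2, or as the fixed point of the contraction $u\mapsto P_C(x_n-r_nAu)$. Theorem 3.1 then applies.

For assertion 2, it suffices to verify (W). Let an approximating sequence $\{v_k\}$ converge weakly to $x$, and suppose that $\phi(v,x)>0$ for some $v\in C$. For small $t>0$, the points $b=v+t(c-v)$ and $b'=v+t(c'-v)$ also satisfy $\phi(b,x)>0$ and $\phi(b',x)>0$.

Thus $\phi(b,v_k)>0$ for large $k$, and quasimonotonicity gives $\phi(v_k,b)\le0$. Since the sequence is approximating, $\phi(v_k,b)\to0$. Likewise $\phi(v_k,b')\to0$. Subtracting gives $\langle Av_k,c-c'\rangle\to0$, a contradiction. ∎

**Corollary 3.6.** *Let $(\phi_i,T_i)$ be countably many pairs on $C$ satisfying (C1) and (C2), with $\bigcap_i(M(\phi_i)\cap M(T_i))\ne\emptyset$. At step $n$ of the corrected iteration use the pair with index $i(n)$, where every index occurs infinitely often. Assume that the steps are solvable, $\omega\in(0,1]$, (1.1) holds and $\liminf r_n>0$.*

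*Then $x_n$ converges strongly to a point of $\bigcap_i(F(T_i)\cap EP(\phi_i))$.*

*Proof.* Steps 1–4 of Theorem 3.1 never use that the pair is the same at different steps. They give
$$x_n\to z,\qquad u_n\to z,\qquad u_n-T_{i(n)}u_n\to0,\qquad \|x_n-u_n\|/r_n\to0.$$
Apply (C1) and (C2) along the steps with $i(n)=i$. ∎

The last example shows that (W) cannot be dropped from Theorem 3.3, and that the correction cannot be dropped from Theorem 3.1 or Corollary 3.4.

**Example 3.7.** *There are a separable Hilbert space $H=C$, a Lipschitz operator $A$ whose bifunction $\phi(x,y)=\langle Ax,y-x\rangle$ is pseudomonotone with $EP(\phi)=\{0\}$, a constant $f$, and weights $\alpha_n\in(0,1)$ satisfying (1.1), with the following property. For $T=I$ and $r_n=1$, the plain iteration has uniquely solvable steps, and for some starting point it does not converge weakly.*

*Proof.* **The operator.** Regard $H=L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $a$ be the constant function $1$. Put
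$$(Bx)(s)=isx(s),\qquad (U_tx)(s)=e^{-its}x(s),\qquad K=\overline{\operatorname{co}}\{U_ta:t\ge0\}.$$
The operator $B$ is injective and skew-adjoint, and $K$ lies in the unit ball. For $\lambda>0$, the operator
$$R_\lambda=(I+\lambda B)^{-1}=\lambda^{-1}\int_0^\infty e^{-t/\lambda}U_t\,dt$$
maps $K$ into $K$. Comparing the multipliers gives
$$\|R_\lambda-I\|\le\lambda,\qquad \|R_\lambda-U_\lambda\|\le\lambda^2. \tag{3.11}$$

Let $\Pi_k$ be the orthogonal projections onto increasing finite-dimensional subspaces that contain $a$ and have dense union. Set $\delta=10^{-3}$. By the Riemann–Lebesgue lemma, $U_ta\rightharpoonup0$. We can therefore choose increasing numbers $\tau_k\ge k$ such that
$$\|\Pi_kU_tv\|\le\delta\qquad(v\in K,\ t\ge\tau_k). \tag{3.12}$$
Define
$$\lambda(x)=\sum_{k\ge1}\frac{\delta\,2^{-k}}{\tau_k+1}\Bigl(\frac1{20}-\|x-\Pi_kx\|\Bigr)_+,\qquad Ax=\frac{\lambda(x)}{\max\{1,\|x\|\}}\,Bx.$$
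The function $\lambda$ is positive, $\delta$-Lipschitz and at most $\delta/(\tau_1+1)$. Hence $A$ is $2\delta$-Lipschitz, and $u+Au=x$ has a unique solution for each $x$. Since $Ax$ is a positive multiple of $Bx$, the bifunction is pseudomonotone and $EP(\phi)=\{0\}$.

**A region where $\lambda$ is small.** Let $\Gamma_k$ consist of the points
$$x=U_s\bigl((1-\theta)a+\theta U_tv\bigr),\qquad s\ge0,\quad t\ge\tau_k,\quad \tfrac12\le\theta\le1,\quad v\in K,\quad \|v\|\ge\tfrac25.$$
For such $x$, put $b=U_{s+t}v$. By (3.12), $\langle x,b\rangle\ge\frac2{25}-\delta$ and $|\langle\Pi_kx,b\rangle|\le\delta$. Thus $\|x-\Pi_kx\|\ge\frac2{25}-2\delta$.

At any point within $10\delta$ of $\Gamma_k$, the first $k$ terms defining $\lambda$ therefore vanish. This gives
$$\operatorname{dist}(u,\Gamma_k)\le10\delta\quad\Longrightarrow\quad\lambda(u)\le\frac{\delta}{\tau_{k+1}+1}. \tag{3.13}$$

**The weights.** Take $f\equiv a$ and $x_1=a$, and write $\lambda_n=\lambda(u_n)$. Since $\langle Au,u\rangle=0$, we have $\|u_n\|\le\|x_n\|$. By induction, $u_n=R_{\lambda_n}x_n$ and $x_n,u_n\in K$. In particular, $\|u_n-x_n\|\le\lambda_n\le\delta$.

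We choose the weights in cycles. Cycle $k$ starts at a point $v_k$, with $v_1=a$, and has two phases.

- In the first phase, $\alpha_n=\delta2^{-n}$. It lasts until the sum of the $\lambda_n$ in this phase first reaches $\tau_k$. Call that sum $t_k$, so that $\tau_k\le t_k\le\tau_k+1$.
- The second phase has $k$ steps, each with weight $1-2^{-1/k}$. It ends at $v_{k+1}$.

Every first phase is finite. Otherwise $\sum\lambda_n<\infty$, and $\|x_{n+1}-x_n\|\le\lambda_n+2\alpha_n$ would be summable. Then $u_n$ would converge to a zero of $\lambda$, which is impossible. The weights tend to zero, and their sum over each second phase is at least $1/2$. Thus (1.1) holds.

**The oscillation.** We prove inductively that $\|v_k\|\ge2/5$, and that $\operatorname{dist}(v_k,\Gamma_{k-1})\le4\delta$ when $k\ge2$.

Throughout the first phase of cycle $k$ we have $\lambda_n\le\delta/(\tau_k+1)$. For $k=1$ this is the global bound on $\lambda$. For $k\ge2$, suppose that it holds at the preceding steps of the phase, and let $t$ be the sum of their $\lambda_i$. By (3.11), summing over those steps,
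$$\|x_n-U_tv_k\|\le\sum\lambda_i^2+2\sum\alpha_i\le3\delta. \tag{3.14}$$
Since $U_t\Gamma_{k-1}\subset\Gamma_{k-1}$, we get $\operatorname{dist}(u_n,\Gamma_{k-1})\le8\delta$. Now (3.13) gives the bound at step $n$.

Estimate (3.14) also holds at the end of the first phase, for every $k\ge1$, with $t=t_k$. By (3.12), the iterate there satisfies $\langle x_n,a\rangle\le4\delta$.

After $i$ steps of the second phase, with $\theta=2^{-i/k}$, we claim that
$$\bigl\|x_n-(1-\theta)a-\theta U_{t_k}v_k\bigr\|\le3\delta+i\delta/k.$$
This is true for $i=0$. If it is true for some $i<k$, then $\operatorname{dist}(u_n,\Gamma_k)\le5\delta$. By (3.13), $\|u_n-x_n\|\le\lambda_n\le\delta/k$, and the claim follows for $i+1$.

For $i=k$ we obtain $\operatorname{dist}(v_{k+1},\Gamma_k)\le4\delta$ and $\langle v_{k+1},a\rangle\ge\frac12-5\delta>\frac25$. This completes the induction. Thus $\langle x_n,a\rangle$ is at most $4\delta$ infinitely often and exceeds $2/5$ infinitely often. ∎

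**Remark 3.8.** With $A$ as above, $T=2(I+A)^{-1}-I$ is Lipschitz and satisfies $\|Tx\|=\|x\|$ and $F(T)=\{0\}$. Taking $\phi=0$ and $\omega=1/2$ reproduces the same sequence. So demiclosedness in Theorem 1.2 cannot be replaced by Lipschitz continuity. By Corollary 3.4, the corrected iteration converges strongly to $0$ in both examples.

The weights in Example 3.7 are admissible but irregular, and we make no claim of failure for a prescribed sequence such as $1/n$. We also leave open whether a bounded number of stored half-spaces can suffice in Theorem 3.1.
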